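# A SHARP TRADEOFF BETWEEN STORAGE AND MATRIX-VECTOR PRODUCTS FOR MULTIPLE LINEAR SYSTEMS WITH POWER-LAW EIGENVALUE BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much work on the systems $(A+\mu I)x=b$ can be saved by keeping $S$ bits of information about $A$ from an earlier computation. Let $A$ be symmetric of order $n$ with eigenvalues $a(i/n)^\alpha\le\lambda_i\le1$, where $0<a\le1$ and $0<\alpha\le2$ are fixed. Let $0\le\mu\le1$, $S\le n^2$, $0<\varepsilon\le1/2$, and $L=\log(1/\varepsilon)$. We prove that, up to constant factors and one additional product, the optimal worst-case number of products with $A$ for relative energy error $\varepsilon$ is
$$\min\Big\{n,\ L\big[\mu+((\sqrt S+L)/n)^\alpha\big]^{-1/2}\Big\}.$$
Here the stored bits may be computed with full access to $A$, the solver uses exact arithmetic, and shared random numbers independent of $A$ are not counted as storage. The lower bound holds for all adaptive randomized methods, even if the right-hand sides are known in advance. Thus, on this class, $S$ bits are worth as much as the removal of about $\sqrt S$ eigenvalues, and no more. For an arbitrary positive definite matrix of condition number $\kappa$, a deterministic variant keeps $O(\ell^2\log(n\kappa))$ bits and uses $O(\sqrt{\kappa_r}\log(n\kappa/\varepsilon))$ products, where $\kappa_r=\lambda_n/\lambda_{\ell+1}$.

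**Key words.** multiple linear systems, Galerkin projection, deflation, storage, lower bounds, Wishart matrices

**AMS subject classifications.** 65F10, 65Y20, 68Q17

## 1. Introduction

Consider a sequence of linear systems
$$(A+\mu_jI)\,x^{(j)}=b^{(j)},\qquad j=1,2,\dots, \tag{1}$$
where $\mu_j\ge0$ and $A$ is a real symmetric positive definite matrix of order $n$, available through matrix-vector products. Write $\lambda_1\le\dots\le\lambda_n$ for its eigenvalues. A method that improves on independent solves has to carry information from one system to another. Our aim is to find how many products a given amount of such information can save.

In the seed method of Smith, Peterson, and Mittra [18], one system is solved by conjugate gradients (CG), and the others are projected onto its Krylov subspace. Chan and Wan [4] analyzed this method for a fixed matrix. In [3], Chan and Ng treated varying matrices, with (1) as their first special case. Their Theorem 3.4 bounds the subsequent CG error in terms of a reduced condition number, from which the $\ell$ smallest eigenvalues have been dropped. The bound also has an additive term, which depends on the two shifts and on the quality of the seed subspace.

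The seed method holds an iterate and a residual for every waiting system. Deflation and recycling methods instead hold a basis of the subspace, at a cost of $n\ell$ numbers; see Golub, Ruiz, and Touhami [8] and the survey [19]. The closest earlier work on reducing this cost is by Neuenhofen [14] and Neuenhofen and Groß [15]. They reuse an $m$-dimensional Krylov subspace with $O(k)$ stored vectors and $O(m/k)$ products.

For a single system, Braverman et al. [2] used Wishart matrices to obtain lower bounds against randomized algorithms. Dereziński, Epperly, and Meyer [6] proved that $\Omega(\sqrt\kappa\log(1/\varepsilon))$ products are necessary for positive definite systems of condition number $\kappa$ and large order; see also Shamir [17] for general systems. In these results the solver starts with no stored information about $A$, so they do not limit what recycling or preconditioning can achieve. The memory lower bounds of [11, 12] concern the workspace needed for one nonsmooth convex problem.

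In this paper, the information carried over is an arbitrary string of $S$ bits. It may describe eigenvectors, Krylov vectors, a preconditioner, or anything else. Fix $0<a\le1$ and $0<\alpha\le2$, and let $\mathcal A$ be the class of symmetric matrices with
$$\varphi(i)\le\lambda_i\le1\quad(1\le i\le n),\qquad\text{where }\varphi(t)=a(t/n)^\alpha. \tag{2}$$
After scaling, the standard difference matrices of uniformly elliptic Dirichlet problems on a $D$-dimensional cube satisfy (2) with $\alpha=2/D$. Example 3 of [3] has $\alpha=2$.

In the model of section 2, and for $\mu\le1$ and $S\le n^2$, we determine the worst-case cost on $\mathcal A$ up to constants depending only on $a$ and $\alpha$. It is the CG cost for a reduced condition number, with about $\sqrt S+\log(1/\varepsilon)$ eigenvalues dropped. For instance, take $\alpha=2$, $\mu=0$, and fixed $\varepsilon$. Without stored information a system costs $\Theta(n)$ products. With $n$ bits, which is less than one floating-point vector, it costs $\Theta(\sqrt n)$.

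Several ingredients are borrowed. A basis of the form $f(A)U$ appears in smoothed aggregation [20] and in randomized range finding [10], and implicitly represented sketched preconditioners appear in [7]. We use such bases in a multilevel arrangement, with wider sketches for smaller groups of eigenvectors, which removes all logarithmic losses. The lower bound uses the conditional Wishart structure from [2]. It also uses the principle that a direct product theorem limits the value of help bits; see Nisan, Rudich, and Saks [16]. We obtain the direct product theorem from high negative moments of the volume spanned by the Galerkin errors.

Section 2 sets up the model and derives the algorithm. Section 3 analyzes it and treats arbitrary spectra and low-rank modifications. Section 4 proves the lower bound, and section 5 lists some remaining questions.

## 2. Derivation of the algorithm

Throughout, $B=A+\mu I$, $\|x\|_B^2=x^TBx$, $0<\varepsilon\le1/2$, and $L=\log(1/\varepsilon)$. Logarithms are natural, and unmarked norms are 2-norms.

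A *scheme with $S$ bits and $T$ products* has two stages. The first has full access to $A$ and produces a *summary* $z\in\{0,1\}^S$. The second, the *solver*, receives $z$, $\mu$, and $b$. It multiplies $A$ by at most $T$ adaptively chosen vectors and returns a vector $\hat x$.

Both stages may use a common source of random numbers independent of $A$. They are otherwise arbitrary measurable maps. In particular, arithmetic is exact and workspace within a solve is unrestricted. A system is *solved* if
$$\|\hat x-B^{-1}b\|_B\le\varepsilon\|B^{-1}b\|_B. \tag{3}$$
Let $T^*=T^*(n,S,\mu,\varepsilon)$ be the least $T$ for which some scheme achieves (3) with probability at least $2/3$ for each $A\in\mathcal A$ and each $b$.

Let $Q=[q_1,\dots,q_n]$ contain orthonormal eigenvectors of $A$. For an index set $J$, let $Q_J$ and $\Lambda_J$ contain the corresponding eigenvectors and eigenvalues, and write $[K]=\{1,\dots,K\}$. The Galerkin projection onto the range of $Q_J$ is
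$$x\leftarrow x+Q_J(\Lambda_J+\mu I)^{-1}Q_J^T(b-Bx).$$
To avoid storing $Q_J$, we approximate it by $f(A)UY$. Here $f$ is a polynomial and $U$ is random or consists of scaled coordinate vectors, so that essentially only the small matrix $Y$ needs to be stored.

We take $f$ to be a power of the Fejér polynomial $F_N$, which has degree $N-1$ and is defined by
$$F_N(\sin^2\vartheta)=\Big(\frac{\sin N\vartheta}{N\sin\vartheta}\Big)^2=\frac1{N^2}\sum_{j,k=1}^N\big(1-2\sin^2((j-k)\vartheta)\big).$$
Since $|\sin k\vartheta|\le|k\sin\vartheta|$ for integers $k$, for $0\le\lambda\le1$ we have
$$\max\{0,\,1-N^2\lambda/3\}\le F_N(\lambda)\le\min\{1,\,(N^2\lambda)^{-1}\}. \tag{4}$$
All zeros of $F_N$ lie in $(0,1]$, and $F_N(0)=1$. Hence $F_N(-\mu)\ge1$ for $\mu\ge0$.

Eigenvectors with smaller eigenvalues must be reproduced more accurately, which calls for a higher power of $F_N$. By (2), however, there are few of them. We can therefore give them a wider $U$, which permits a smaller $N$. This leads us to split the eigenvectors into groups, as in Table 1.

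**Table 1.** *Projection with an implicit basis. The parameters are chosen in section 3.*

| Stage | Operations |
|---|---|
| Summary | Split $J=\{i:\lambda_i<\tau\}$ into groups $J_k$. Store a rounded copy $\tilde\Lambda$ of $\Lambda_J$ and matrices $Y_k$ for which $Z_k=F_{N_k}(A)^{w_k}U_kY_k$ approximates $Q_{J_k}$. |
| Solver | Let $Z$ consist of the blocks $Z_k$, ordered as in $Q_J$. Start from $x=0$ and repeat the following cycle. |
| (i) Projection | $x\leftarrow x+Z(\tilde\Lambda+\mu I)^{-1}Z^T(b-Bx)$. |
| (ii) CG | Take $m$ CG steps on $Bx=b$, starting from $x$. |

The matrix $Z$ is never formed. One cycle uses at most
$$m+2+2\sum_kw_k(N_k-1) \tag{5}$$
products with $A$.

## 3. Analysis of the algorithm

We use three standard facts about a $p\times m$ matrix $G$ with independent standard Gaussian entries.

**(G1)** If $p\le m$, each of the inequalities $\sigma_{\min}(G)\ge\sqrt m-\sqrt p-t$ and $\|G\|\le\sqrt m+\sqrt p+t$ fails with probability at most $e^{-t^2/2}$ [5, Theorem II.13].

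**(G2)** If $\|\Omega\|\le1$, then $\|\Omega G\|\le\|\Omega\|_F+\sqrt m+t$ except with probability $e^{-t^2/2}$ [10, Propositions 10.1 and 10.3].

**(G3)** If $2\le p\le m$ and $k=m-p+1$, then $\Pr\{\sigma_{\min}(G)\le t\}\le(et\sqrt m/k)^k$ [10, Proposition A.3].

For $1\le K\le n$, put $\Omega_K=\operatorname{diag}(\min\{1,K/i\})_{i=1}^n$. Call a matrix $U$ with $n$ rows and between $K$ and $25K$ columns *$(K,\beta)$-admissible* if
$$\sigma_{\min}(Q_{[K]}^TU)\ge1\qquad\text{and}\qquad\|\Omega_KQ^TU\|\le\beta.$$

Let $U^{(K)}$ be $K^{-1/2}$ times an $n\times25K$ standard Gaussian matrix. We have $\|\Omega_K\|_F^2\le2K$. By (G1) and (G2) with $t=3\sqrt K$, the matrix $U^{(K)}$ is $(K,10)$-admissible except with probability $2e^{-9K/2}$. With probability at least $0.9$, this holds for all $K$ at once.

**LEMMA 3.1.** *Let the eigenvalues of $A$ lie in $(0,1]$, and let $U$ be $(K,\beta)$-admissible. Suppose that the positive integers $N,w$ satisfy*
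$$(N^2\lambda_i/16)^{w/2}\ge i/K\qquad\text{for }K<i\le n. \tag{6}$$
*Let $J$ be a set of indices with $N^2\lambda_i\le1$ for $i\in J$. Then there is a matrix $Y$, specified by $100wK|J|$ bits, such that*
$$\big\|(I+N^2A)^{1/2}\big(F_N(A)^wUY-Q_J\big)\big\|\le3\beta\,2^{-w}.$$

*Proof.* Put $f=F_N^w$ and $P=Q_{[K]}Q_{[K]}^T$. By (6), $J\subset[K]$. By (4), $f(\lambda_i)\ge2^{-w}$ for $i\in J$. The matrix
$$Y_0=(Q_{[K]}^TU)^\dagger\,Q_{[K]}^TQ_J\,f(\Lambda_J)^{-1}$$
therefore satisfies $\|Y_0\|\le2^w$ and $Pf(A)UY_0=Q_J$.

The ball $\|Y\|\le2^w$ lies in a normed space of dimension at most $25K|J|$. By comparison of volumes, it has a $2^{-w}$-net with at most $(1+2\cdot4^w)^{25K|J|}\le2^{100wK|J|}$ points. Fix such a net independently of $A$, and let $Y$ be a point of it nearest to $Y_0$. Then
$$f(A)UY-Q_J=f(A)U(Y-Y_0)+(I-P)f(A)UY_0. \tag{7}$$

Let $g_i=(1+N^2\lambda_i)^{1/2}f(\lambda_i)$. By (4), $g_i\le\sqrt2$ for all $i$. For $i>K$, (4) and (6) give
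$$g_i\le\sqrt2\,(N^2\lambda_i)^{-w/2}\le\sqrt2\,4^{-w}K/i.$$
After multiplication by $(I+N^2A)^{1/2}$, the two terms of (7) thus have norms at most $\sqrt2\beta\,2^{-w}$ and $\sqrt2\beta\,4^{-w}2^w$. ∎

We also need the usual Chebyshev estimate. For $0<\tau\le1$, $\mu\ge0$, and $m\ge1$, there is a polynomial $\rho$ of degree at most $m$ with
$$\rho(0)=1,\qquad|\rho|\le1\ \text{on }[0,1+\mu],\qquad|\rho|\le2e^{-2m\sqrt\tau}\ \text{on }[\tau+\mu,1+\mu]. \tag{8}$$

**LEMMA 3.2.** *Let the eigenvalues of $A$ lie in $(0,1]$. In Table 1, let $\gamma_k=\min_{i\in J_k}\lambda_i$. Suppose that, for some $\delta\le1$,*
$$\sum_k\big\|(I+A/\gamma_k)^{1/2}(Z_k-Q_{J_k})\big\|\le\delta,\qquad\Lambda_J\preceq\tilde\Lambda\preceq(1+\delta)\Lambda_J. \tag{9}$$
*Then, for every $\mu\ge0$, one cycle multiplies the $B$-norm of the error by at most $4\delta+2e^{-2m\sqrt\tau}$.*

*Proof.* Since $B/(\gamma_k+\mu)\preceq I+A/\gamma_k$, the matrix
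$$E=B^{1/2}(Z-Q_J)(\Lambda_J+\mu I)^{-1/2}$$
has norm at most $\delta$. The diagonal matrix $\Theta=(\Lambda_J+\mu I)(\tilde\Lambda+\mu I)^{-1}$ has entries in $[1-\delta,1]$. It follows that
$$\tilde P:=B^{1/2}Z(\tilde\Lambda+\mu I)^{-1}Z^TB^{1/2}=(Q_J+E)\Theta(Q_J+E)^T$$
satisfies $\|\tilde P-Q_JQ_J^T\|\le3\delta+\delta^2\le4\delta$.

If $e$ is the error, step (i) replaces $B^{1/2}e$ by $(I-\tilde P)B^{1/2}e$. By the optimality of CG, the whole cycle multiplies $\|e\|_B$ by at most
$$\|\rho(B)(I-\tilde P)\|\le\|\rho(B)(I-Q_JQ_J^T)\|+4\delta\|\rho(B)\|.$$
Now apply (8). ∎

**THEOREM 3.3.** *For each $1\le\ell\le n$ there is a scheme with $O(\ell^2)$ bits and $O((n/\ell)^{\alpha/2}L)$ products that has the following property. For each $A\in\mathcal A$, with probability at least $0.9$, a single summary yields (3) for all $b$, all $\mu\ge0$, and all $\varepsilon\le1/2$. The constants depend only on $a$ and $\alpha$.*

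*Proof.* Assume that every $U^{(K)}$ is $(K,10)$-admissible. Take $\tau=\varphi(\ell)$, so that $J\subset[\ell]$. For $k\ge0$ let
$$J_k=J\cap(4^{-k-1}\ell,\,4^{-k}\ell],$$
and discard the empty groups. Then $|J_k|\le4^{-k}\ell$ and $\gamma_k\ge16^{-k-1}\tau$. With $C_1=\lceil25^{1/\alpha}\rceil$, set
$$K_k=\min\{n,C_12^k\ell\},\qquad U_k=U^{(K_k)},\qquad w_k=w_0+4k,$$
where the integer $w_0\ge2/\alpha$ is chosen below. Let $N_k=\lceil4\varphi(K_k)^{-1/2}\rceil$ if $K_k<n$, and $N_k=1$ otherwise.

We first check the hypotheses of Lemma 3.1. If $K_k=n$, they are immediate. If $K_k<n$, then
$$N_k^2\tau\le25\tau/\varphi(K_k)\le2^{-\alpha k}\le1. \tag{10}$$
Moreover, $N_k^2\lambda_i/16\ge(i/K_k)^\alpha$, which gives (6) because $\alpha w_k\ge2$.

Next we check (9). If $K_k<n$, then
$$(N_k^2\gamma_k)^{-1}\le\varphi(K_k)/(16\gamma_k)\le C_1^264^k.$$
If $K_k=n$, then $a=\varphi(n)\le C_1^24^k\tau$, and so $(N_k^2\gamma_k)^{-1}\le16C_1^264^k/a$. In both cases $N_k^2\gamma_k\le1$, whence
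$$I+A/\gamma_k\preceq(N_k^2\gamma_k)^{-1}(I+N_k^2A).$$
By Lemma 3.1, the sum in (9) is at most
$$\sum_{k\ge0}\frac{4C_18^k}{\sqrt a}\cdot30\cdot2^{-w_0-4k}=\frac{240\,C_1}{\sqrt a}\,2^{-w_0}.$$
Choose $w_0=w_0(a,\alpha)$ so that this is at most $\delta=1/16$. Round each $\lambda_i$, $i\in J$, upward to the nearest number $\tau(17/16)^{-j}$ with integer $j\ge0$. With $m=\lceil2\tau^{-1/2}\rceil$, Lemma 3.2 shows that each cycle at least halves the error. Hence $O(L)$ cycles suffice.

The matrices $Y_k$ occupy at most
$$\sum_k100w_kK_k|J_k|\le100C_1\ell^2\sum_{k\ge0}(w_0+4k)2^{-k}=O(\ell^2)$$
bits. Since $\lambda_i\ge\tau/\ell^2$, the number $|J|$ and the rounded eigenvalues also fit in $O(\ell^2)$ bits. Finally, (10) gives
$$\sum_kw_k(N_k-1)\le\tau^{-1/2}\sum_{k\ge0}(w_0+4k)2^{-\alpha k/2}=O(\tau^{-1/2}).$$
By (5), a cycle costs $O(\tau^{-1/2})=O((n/\ell)^{\alpha/2})$ products. ∎

At high accuracy, CG removes small eigenvalues without any stored information. This effect is classical; see Axelsson and Lindskog [1]. We record the form that we need.

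**LEMMA 3.4.** *If $A\in\mathcal A$, $\mu\ge0$, and $L\le n$, then CG started from zero achieves (3) in $O((n/L)^{\alpha/2}L)$ steps.*

*Proof.* Let $\ell=\lceil L\rceil$, $\tau=\varphi(\ell)$, and $N=\lceil\tau^{-1/2}\rceil$. The polynomial
$$\pi(\lambda)=\prod_{i:\,\lambda_i<\tau}\frac{(\lambda_i-\lambda)F_N(\lambda)}{(\lambda_i+\mu)F_N(-\mu)}$$
has degree at most $\ell N$, equals $1$ at $-\mu$, and vanishes at the eigenvalues below $\tau$. By (4), its $i$th factor is bounded on $[0,1]$ by $\tau/\lambda_i\le(\ell/i)^2$. Thus $|\pi|\le(\ell^\ell/\ell!)^2\le e^{2\ell}$ there. With $m=O(L\tau^{-1/2})$ in (8), the polynomial $\pi(\lambda)\rho(\lambda+\mu)$ has modulus at most $\varepsilon$ on the spectrum of $A$. The optimality of CG completes the proof. ∎

### 3.1. Special cases

We now return to the two situations singled out in [3].

*Case 1.* For shifts of an arbitrary positive definite matrix, one group suffices if logarithmic factors are allowed. No random numbers are needed.

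**THEOREM 3.5.** *Let $1\le\ell<n$ and $1\le\kappa_r\le\kappa$. For symmetric matrices with $\lambda_n\le1$, $\lambda_{\ell+1}\ge1/\kappa_r$, and $\lambda_1\ge1/\kappa$, there is a deterministic scheme with $O(\ell^2\log(n\kappa))$ bits that achieves (3), for all $b$ and all $\mu\ge0$, with*
$$O\big(\sqrt{\kappa_r}\,\log(n\kappa/\varepsilon)\big)$$
*products. The constants are absolute, and the summary does not depend on $\varepsilon$.*

*Proof.* As in [9], choose $\ell$ rows $i_1,\dots,i_\ell$ of $Q_{[\ell]}$ that form a submatrix $M$ of largest absolute determinant. By Cramer's rule, the entries of $Q_{[\ell]}M^{-1}$ have modulus at most one, so $\|M^{-1}\|\le n$. Hence $U=n[e_{i_1},\dots,e_{i_\ell}]$ is $(\ell,n)$-admissible. It is specified by $O(\ell\log n)$ bits.

Take $K=\ell$, $N=\lceil8\sqrt{\kappa_r}\rceil$, and $\tau=N^{-2}$. Condition (6) holds when $2^w\ge n$. By Lemma 3.1, the sum in (9) is at most $3n\sqrt\kappa\,2^{-w}$. We may therefore take $\delta=1/(8n\kappa)$, with $w=O(\log(n\kappa))$ and $O(\log(n\kappa))$ bits per eigenvalue.

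For a suitable $m=O(N\log(n\kappa))$, Lemma 3.2 shows that a cycle reduces the error by a factor $n\kappa$. A cycle costs $O(N\log(n\kappa))$ products, and $\lceil L/\log(n\kappa)\rceil$ cycles suffice. ∎

Thus the reduced condition number governs the cost at every accuracy, and neither the shifts nor the right-hand sides have to be known when the summary is made.

*Case 2.* Suppose that the coefficient matrix is $B+RR^T$, where $A\in\mathcal A$ and the matrix $R$, with $r$ columns, is given to the solver. Use the summary of Theorem 3.3. Replace step (ii) by the polynomial iteration defined by (8), applied both before and after step (i).

One such cycle from $x=0$ is a linear map $b\mapsto Mb$ with
$$I-B^{1/2}MB^{1/2}=\rho(B)(I-\tilde P)\rho(B).$$
The right side is symmetric and has norm at most $1/2$, so $M$ is positive definite. All eigenvalues of $M(B+RR^T)$ are at least $1/2$, and at most $r$ of them exceed $3/2$. Preconditioned CG therefore needs $r+O(L)$ steps, or $O((r+L)(n/\ell)^{\alpha/2})$ products with $A$.

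## 4. Lower bounds

In this section $W=GG^T$, where $G$ is a $p\times m$ standard Gaussian matrix and $m=p+d$. We write $W\sim\mathcal W(p,m)$. This distribution is orthogonally invariant and has the following properties [13, Theorems 3.2.10, 3.2.11, and 3.2.15].

**(W1)** The first column of $W$ is $(\chi^2,\chi g^T)^T$, where $\chi^2\sim\chi^2_m$ and $g$ is standard Gaussian in $\mathbb R^{p-1}$. The Schur complement of the first diagonal entry has law $\mathcal W(p-1,m-1)$. It, $\chi$, and $g$ are independent.

**(W2)** If $X$ is a fixed matrix with $r$ orthonormal columns, then $1/\det(X^TW^{-1}X)$ is distributed as a product of independent variables $\chi^2_{d+1},\dots,\chi^2_{d+r}$.

We shall show that solving several systems too quickly has such a small probability that $2^S$ attempts are unlikely to succeed. The first lemma controls the effect of one product.

**LEMMA 4.1.** *Let $y\in\mathbb R^\nu$ and $\gamma\in\mathbb R$ satisfy $\|y\|^2+\gamma^2=1$. Let $g$ be standard Gaussian in $\mathbb R^\nu$, and let $\chi^2\sim\chi^2_k$ be independent of $g$, with $k\ge\nu$. For every positive integer $\theta<\nu/2$,*
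$$\mathbb E\,\|y-\gamma g/\chi\|^{-2\theta}\le\Big(\frac{k+2\theta}{\nu-2\theta}\Big)^\theta.$$

*Proof.* Put $\xi=\|y-\gamma g/\chi\|^2$, $v=\gamma^2/\chi^2$, and $u=v+\|y\|^2/\nu$. For $s>0$, Gaussian integration and the inequality $e^x\ge1+x$ give
$$\mathbb E[e^{-s\xi}\mid\chi]=(1+2sv)^{-\nu/2}\exp\Big(-\frac{s\|y\|^2}{1+2sv}\Big)\le(1+2su)^{-\nu/2}.$$
Integrating against $s^{\theta-1}\,ds/\Gamma(\theta)$, we obtain
$$\mathbb E[\xi^{-\theta}\mid\chi]\le u^{-\theta}\prod_{j=1}^\theta(\nu-2j)^{-1}\le u^{-\theta}(\nu-2\theta)^{-\theta}.$$
By convexity, $u^{-\theta}\le\gamma^2\chi^{2\theta}+\|y\|^2\nu^\theta$. Both $\mathbb E\chi^{2\theta}$ and $\nu^\theta$ are at most $(k+2\theta)^\theta$. ∎

Consider a deterministic algorithm that adaptively computes $Wv_1,\dots,Wv_k$. By orthogonalizing, and replacing dependent vectors by new ones, we may assume that $V_t=[v_1,\dots,v_t]$ has orthonormal columns. For a fixed $p\times r$ matrix $X$ of orthonormal right-hand sides, the Galerkin residuals after $t$ products are
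$$R_t=X-WV_t(V_t^TWV_t)^{-1}V_t^TX.$$
The matrix $R_k^TW^{-1}R_k$ is the Gram matrix of the final Galerkin errors in the energy inner product.

**LEMMA 4.2.** *Let $r,\theta$ be positive integers with $k+r+2\theta\le p/2$ and $r+4\theta\le d/4$. Then $\Delta=\det(R_k^TW^{-1}R_k)$ satisfies*
$$\mathbb E\,\Delta^{-\theta}\le(5d/4)^{r\theta}\exp(3\theta kd/p).$$

*Proof.* Let $\mathcal H_t$ be the orthogonal complement of the range of $V_t$, and put
$$W_t=W-WV_t(V_t^TWV_t)^{-1}V_t^TW.$$
The columns of $W_t$ and $R_t$ lie in $\mathcal H_t$. With $v=v_{t+1}$, one step of block elimination gives
$$W_{t+1}=W_t-\frac{W_tvv^TW_t}{v^TW_tv},\qquad R_{t+1}=\Pi R_t,\qquad\Pi=I-\frac{W_tvv^T}{v^TW_tv}. \tag{11}$$

As in [2], conditionally on the first $t$ products, the restriction of $W_t$ to $\mathcal H_t$ has law $\mathcal W(p-t,m-t)$. Indeed, these products determine $v$ and $W-W_t$, so the next product reveals exactly $W_tv$. Orthogonal invariance, (W1), and (11) then give the induction step. They also show that, conditionally,
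$$W_tv/(v^TW_tv)=v+g/\chi,$$
where $g$ is standard Gaussian in $\mathcal H_{t+1}$ and $\chi^2\sim\chi^2_{m-t}$ is independent of $g$.

Let $D_t=\det(R_t^TR_t)$, so that $D_0=1$, and suppose $D_t>0$. Choose an orthonormal basis $u_1,\dots,u_r$ of the range of $R_t$ with $u_2,\dots,u_r\perp v$. Write $u_1=\gamma v+y$ with $y\in\mathcal H_{t+1}$. Then $\Pi$ fixes $u_2,\dots,u_r$ and sends $u_1$ to $y-\gamma g/\chi$. As $y\perp u_2,\dots,u_r$, we get
$$D_{t+1}/D_t=\|y-\gamma g'/\chi\|^2,$$
where $g'$ is the projection of $g$ onto the orthogonal complement of $u_2,\dots,u_r$ in $\mathcal H_{t+1}$. That space has dimension $\nu=p-t-r$.

By Lemma 4.1, $D_{t+1}>0$ almost surely, and the conditional expectation of $(D_{t+1}/D_t)^{-\theta}$ is at most
$$\Big(1+\frac{d+r+4\theta}{p-t-r-2\theta}\Big)^\theta\le\exp(3\theta d/p).$$
Therefore $\mathbb E\,D_k^{-\theta}\le\exp(3\theta kd/p)$.

Finally, the compression of $W^{-1}$ to $\mathcal H_k$ is the inverse of the restriction of $W_k$. By (W2), conditionally on all the products, $D_k/\Delta$ is a product of independent variables $\chi^2_{d+1},\dots,\chi^2_{d+r}$. Its $\theta$th moment is at most $(d+r+2\theta)^{r\theta}\le(5d/4)^{r\theta}$. ∎

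**THEOREM 4.3.** *Let $h=\min\{p,d\}\ge1000$, and let $\mathcal G$ be a set of matrices with $\Pr\{W\in\mathcal G\}\ge1/2$. Suppose that a scheme with $S$ bits and $T$ products solves $Wx=e_i$ with probability at least $2/3$, for each $W\in\mathcal G$ and each $i\le p$. If*
$$T+1\le\min\{p/8,\ Lp/(12d)\}, \tag{12}$$
*then*
$$S\ge\frac{hL}{6400}\,\min\Big\{h,\ \frac p{T+1}\Big\}.$$

*Proof.* Set
$$\theta=\lfloor h/20\rfloor,\qquad r=\min\Big\{\theta,\Big\lfloor\frac p{8(T+1)}\Big\rfloor\Big\},\qquad k=2r(T+1).$$
These integers satisfy the hypotheses of Lemma 4.2. By (12), $3kd/p\le rL/2$.

Run the scheme on $e_1,\dots,e_{2r}$ with one summary. For $W\in\mathcal G$, the expected number of failures is at most $2r/3$. By Markov's inequality, at least $r$ systems are solved with probability at least $1/3$. We can thus fix the random numbers so that at least $r$ systems are solved with probability at least $1/6$ over $W$.

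Let $\mathcal E$ be the event that $(W^{-1})_{ii}\le3/(2d)$ for all $i\le2r$. By (W2) and the Chernoff bound $\Pr\{\chi^2_d<2d/3\}\le e^{-d/36}$, its complement has probability at most $2re^{-d/36}<1/12$.

Now fix any string $z\in\{0,1\}^S$ and any $r$-element set $J\subset[2r]$. Run the solver with $z$ on all $2r$ systems, and then multiply $W$ by each output. Since $z$ is fixed, this is a deterministic algorithm with at most $k$ products and no prior information about $W$. Pad it to $k$ products and apply Lemma 4.2 with $X=[e_i]_{i\in J}$.

The outputs lie in the range of $V_k$. Each Galerkin error is therefore no larger, in energy, than the error of the corresponding output. If $\mathcal E$ holds and all systems in $J$ are solved, Hadamard's inequality gives
$$\Delta\le\prod_{i\in J}\varepsilon^2(W^{-1})_{ii}\le\big(3\varepsilon^2/(2d)\big)^r.$$
By Lemma 4.2 and Markov's inequality, this has probability at most
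$$(15\varepsilon^2/8)^{r\theta}e^{\theta rL/2}\le\varepsilon^{r\theta}e^{\theta rL/2}=e^{-\theta rL/2}.$$

The true summary is one of the $2^S$ strings. Summing over $z$ and $J$, we find
$$1/12\le2^{S+2r}e^{-\theta rL/2}.$$
Since $\theta\ge50$ and $L\ge\log2$, this implies $S\ge\theta rL/4$. It remains to use $\theta\ge h/40$ and $r\ge\min\{h,p/(T+1)\}/40$. ∎

The right-hand sides in this proof are fixed, so the first stage may know them, as it does in a seed method. The proof also uses only the total number of products spent on the $2r$ systems. The theorem therefore remains true when the solver may revise its summary after each system.

**THEOREM 4.4.** *Fix $0<a\le1$ and $0<\alpha\le2$. There are constants $c,C>0$, depending only on $a$ and $\alpha$, such that for all $n\ge1$, $0\le S\le n^2$, $0\le\mu\le1$, and $0<\varepsilon\le1/2$,*
$$c\,\min\{n,L/\sqrt\sigma\}\le T^*+1\le C\,\min\{n,L/\sqrt\sigma\},\qquad\sigma=\mu+\Big(\frac{\sqrt S+L}{n}\Big)^\alpha.$$
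*The lower bound holds even if only the right-hand sides $e_1,\dots,e_n$ can occur.*

*Proof.* CG terminates in $n$ steps, so $T^*\le n$. If $L\ge n$, then $\sigma\le5(L/n)^2$ and $L/\sqrt\sigma\ge n/\sqrt5$. As $T^*$ is nondecreasing in $L$, it suffices to treat $L\le n$.

*Upper bound.* For $\mu>0$, the standard CG estimate gives $O(L/\sqrt\mu)$ products. Lemma 3.4 gives $O(L(n/L)^{\alpha/2})$. If $S$ exceeds a sufficiently large constant, Theorem 3.3 with $\ell$ proportional to $\sqrt S$ gives $O(L(n/\sqrt S)^{\alpha/2})$. For smaller $S$ we have $\sqrt S=O(L)$, and this third estimate is not needed. The least of the estimates is $O(L/\sqrt\sigma)$. Since $L/\sqrt\sigma\ge(\log2)/\sqrt5$, the same bound holds for $T^*+1$.

*Lower bound.* We use matrices
$$A=\operatorname{diag}(H-\mu I_p,\ I_{n-p}),$$
where $H$ is a fixed positive multiple of $W$. Such a matrix belongs to $\mathcal A$ if $p\le n$ and
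$$\mu+(i/n)^\alpha\le\lambda_i(H)\le1+\mu\qquad(1\le i\le p). \tag{13}$$
A product with $A$ requires one product with $W$. If $Bx=e_i$ is solved for some $i\le p$, the first $p$ coordinates of the output, rescaled, solve $Wx=e_i$. Hence Theorem 4.3 applies whenever $h\ge1000$ and (13) has probability at least $1/2$.

Put $C_0=2000$ and $c_1=(1100(1+4C_0^2))^{-1/2}$.

(a) Suppose that $\sqrt\sigma\le c_1/2$. Take
$$d=\lceil C_0(\sqrt S+L)\rceil,\qquad m=\lfloor c_1d/\sqrt\sigma\rfloor,\qquad p=m-d,\qquad H=W/(9m).$$
Then $p\ge d\ge1000$ and $p\ge c_1d/(4\sqrt\sigma)$.

For $i<p$, interlacing bounds $\lambda_i(W)$ from below by the smallest eigenvalue of the leading principal submatrix of order $p-i+1$. By (G3),
$$\Pr\{\lambda_i(W)<(d+i)^2/(4e^2m)\}\le2^{-(d+i)}.$$
For $i=p$ we use $\lambda_p\ge\lambda_{p-1}$, losing at most a factor $4$. By (G1), $\|W\|\le9m$ except with probability $e^{-m/2}$. Since $144e^2<1100$, with probability at least $1/2$ we have
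$$\frac{(d+i)^2}{1100\,m^2}\le\lambda_i(H)\le1\qquad(1\le i\le p).$$

On the other hand, $d\le2C_0(\sqrt S+L)$ and $\alpha\le2$ give
$$\mu+(i/n)^\alpha\le(1+4C_0^2)\,\sigma\,(1+i/d)^2\le\frac{(d+i)^2}{1100\,m^2}.$$
This proves (13). Taking $i=p$ also shows that $p\le n$.

If $T^*+1\le Lp/(12d)$, then (12) holds, because $L\le d$. Theorem 4.3 would give
$$S\ge\frac{d\,\min\{dL,12d\}}{6400}\ge\frac{d^2}{12800}>S,$$
which is impossible. Hence $T^*+1>Lp/(12d)\ge c_1L/(48\sqrt\sigma)$.

(b) Suppose that $\sqrt\sigma>c_1/2$. It is enough to show $T^*+1\ge\eta L$ for some $\eta=\eta(\alpha)>0$. Let $p=\lfloor20^{-1/\alpha}n\rfloor$. If $p<1000$, then $n$, and hence $L$, is bounded in terms of $\alpha$, and the assertion is trivial.

Otherwise take $d=99p$ and $H=(1+\mu)W/(133p)$. By (G1), the singular values of $G$ lie in $[8.5\sqrt p,11.5\sqrt p]$ with probability at least $1/2$. The eigenvalues of $H-\mu I$ then lie in $[1/20,1]$, so (13) holds.

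Assume $T^*+1\le\eta L$. For small $\eta$, condition (12) holds because $L\le n$. Theorem 4.3 gives $S\ge p^2/(6400\eta)$. For sufficiently small $\eta(\alpha)$ this exceeds $n^2$, a contradiction. ∎

For $\alpha=2$ and $\mu=1/\kappa$, the cost in Theorem 4.4 has the order of
$$\min\{\,n,\ \sqrt\kappa\,L,\ nL/\sqrt S\,\}.$$
Thus, when $\sqrt\kappa L\le n$, the order of the lower bound in [6] survives any preconditioner that can be described in $n^2/\kappa$ bits. On this class, the threshold $n^2/\kappa$ has the correct order.

Theorem 4.4 also limits improvements of Theorem 3.5. Take $a=1$, $\alpha=2$, $\mu=0$, and $\varepsilon=1/n$, so that we may use $\kappa=n^2$ and $\kappa_r=(n/\ell)^2$. A scheme with the product count of Theorem 3.5 then uses $O(nL/\ell)$ products. By Theorem 4.4, it must have $\sqrt S+\log n=\Omega(\ell)$. For these parameters, once $\ell$ exceeds a sufficiently large multiple of $\log n$, the storage in Theorem 3.5 is optimal up to its logarithmic factor.

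## 5. Concluding remarks

We have determined, up to constant factors, how many products can be saved by $S\le n^2$ stored bits for the systems (1) on the class (2), with shifts in $[0,1]$. A projection followed by CG attains the optimum, provided that the projection basis is represented implicitly. Three questions remain.

(i) Our lower bound is a worst-case statement, proved with dense random blocks. It does not apply to a subclass with known structure, such as tridiagonal matrices. We also have not determined the tradeoff for $\alpha>2$, or the full tradeoff when only the condition number is bounded.

(ii) We count only the products made by the solver. The summary can be computed once from $n$ products and further dense calculations, but we have not optimized that stage or the other arithmetic. It would be useful to build it directly from the CG runs on the first few systems.

(iii) The summary has finite precision, and its rounding is included in the analysis. Rounding errors inside the solver are not. A floating-point analysis and numerical experiments remain to be done.
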